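# Distributed learning with several differential penalties: minimax rates up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression in $H^s$, for an integer $s>d/2$, when the target approximately satisfies any finite collection of constant-coefficient linear differential equations of order at most $s$, each with its own tolerance. The input domain is a product of convex polytopes and positively curved convex bodies, and the input density is bounded above and below. We express the minimax risk through the volume of a sublevel set in complex frequency space, up to a factor $\log^d n$ in each direction and an additive $1/n$. The constants do not depend on the equations, their number or their tolerances. Distributed multi-penalty regularization, restricted to a spectral subspace, attains the upper bound. On cubes and balls, tolerances that are rational powers of $n$ always give a rational learning exponent. Already for two equations, this exponent can depend on the shape of the domain, and it is not determined by the size of the ordinary symbol.

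**Keywords:** Learning theory; Multi-penalty regularization; Distributed learning; Physics-informed regression; Effective dimension

## 1. Introduction

Several penalties are used in order to combine several pieces of prior knowledge. A theory of multi-penalty regularization should therefore say how much a given combination is worth.

Guo, Lin and Shi [12] proved that a bounded second penalty with a small weight preserves the optimal one-penalty rate, also after divide-and-conquer averaging. They asked for rates under other assumptions on the penalty operator. We take up this question for differential penalties, with no restriction on their number or their weights.

Let $\mathcal X\subset\mathbb R^d$ be a convex body, $\|\cdot\|$ the norm of $L^2(\mathcal X)$, and $\|f\|_{H^s}^2=\sum_{|\alpha|\le s}\|\partial^\alpha f\|^2$. Suppose the target satisfies $P_j(\partial)f=0$ up to a tolerance $\epsilon_j>0$, for $j=1,\dots,k$. Put

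$$\mathcal E(f)=\|f\|_{H^s}^2+\sum_{j=1}^k\epsilon_j^{-2}\|P_j(\partial)f\|^2 .$$

Given a sample $D=\{(X_i,Y_i)\}_{i=1}^n$ and a closed subspace $\mathcal H\subseteq H^s$, multi-penalty regularized least squares (MP-RLS) is

$$f_{D,\lambda}=\arg\min_{f\in\mathcal H}\Big\{\frac1{|D|}\sum_{(X,Y)\in D}(f(X)-Y)^2+\lambda\,\mathcal E(f)\Big\}.\tag{1.1}$$

The weights $\lambda,\lambda\epsilon_1^{-2},\dots,\lambda\epsilon_k^{-2}$ range over all positive values. Splitting $D$ into $m$ blocks of equal size gives the distributed estimator

$$\overline f_{D,\lambda}=\frac1m\sum_{i=1}^m f_{D_i,\lambda}.\tag{1.2}$$

The learning rate depends on how many independent functions have small energy $\mathcal E$. Two things make this count difficult. First, no boundary values are prescribed, so these functions may concentrate near faces, corners or curved parts of the boundary. Second, the equations interact: a differential consequence of two equations can carry information that neither symbol shows.

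We handle the first difficulty with a geometry on complex frequencies that is adapted to $\mathcal X$. We handle the second with a *prolonged symbol*, defined by a finite-dimensional extremal problem. For products of convex polytopes and positively curved bodies, the count then equals the volume of a sublevel set of this symbol, up to logarithmic factors in the count and in the level. Matching bounds for the minimax risk follow, again up to logarithms.

## 2. Minimax learning rates for distributed MP-RLS

### 2.1. Assumptions and main results

**Assumption 1.** $\mathcal X$ is a Cartesian product of finitely many convex bodies. Each factor is a polytope or has a $C^2$ boundary with positive principal curvatures.

Cubes, simplices, balls and space-time cylinders are included. We write $\Omega$ for the interior of $\mathcal X$.

**Assumption 2.** $s>d/2$ is an integer, and $P_1,\dots,P_k$ are real polynomials of degree at most $s$.

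**Assumption 3.** The sample is i.i.d. The marginal $\rho_X$ has a density bounded above and away from zero on $\mathcal X$. With $f_\rho(X)=E[Y|X]$, the conditional variance of $Y$ is at most $\sigma^2$, where $\sigma>0$.

Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. For independent $N(0,\sigma^2)$ noise, the minimax risk is

$$R_n=\inf_{\hat f}\ \sup_{\mathcal E(f_\rho)\le1}E\|\hat f-f_\rho\|_\rho^2 .$$

Let $e_1\le e_2\le\cdots$ be the eigenvalues of the form $\mathcal E$ on $H^s$ relative to $\|\cdot\|^2$, with real $L^2$-orthonormal eigenfunctions $\phi_l$. Set $\nu(\tau)=\#\{l:e_l\le\tau^2\}$. Since the form is real, allowing complex-valued functions does not change $\nu$.

**Phase space.** For $\eta\in\mathbb R^d$, define

$$M(\eta)=\int_{\mathcal X}e^{2\eta\cdot y}dy,\qquad \pi_\eta(y)=M(\eta)^{-1}e^{2\eta\cdot y}\mathbf 1_{\mathcal X}(y).$$

Let $x_\eta$ be the mean of $\pi_\eta$, and let $S_\eta$ be the positive square root of its covariance matrix. By the standard theory of exponential families, $\eta\mapsto x_\eta$ is a diffeomorphism from $\mathbb R^d$ onto $\Omega$ with derivative $2S_\eta^2$. For $\zeta=\eta+i\xi\in\mathbb C^d$ and a scalar or vector polynomial $a$, put

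$$d\omega(\zeta)=dx_\eta\,d\xi=2^d(\det S_\eta)^2\,d\eta\,d\xi,\qquad \|a\|_\zeta=\sup_{|S_\eta(z-\zeta)|\le1}|a(z)|.$$

Here $|\cdot|$ is the Euclidean or matrix operator norm. Dot products are always bilinear.

**The prolonged symbol.** Let $\mathbf P(z)$ be the vector with entries $z^\alpha$, $|\alpha|\le s$, and $P_j(z)/\epsilon_j$. Thus $\mathcal E(f)=\|\mathbf P(\partial)f\|^2$. For an integer $\ell$ and a number $\Gamma>1$, define

$$p(\zeta)=\sup\big\{|u(\zeta)|:\ u=a\cdot\mathbf P,\ \ \deg a\le\ell,\ \ \|a\|_\zeta\le1,\ \ \|u\|_\zeta\le\Gamma|u(\zeta)|\big\},\tag{2.1}$$

where $a$ runs over complex polynomial vectors. So $p(\zeta)$ is the strength of the best differential consequence of the priors whose symbol varies slowly near $\zeta$. The function $p$ is upper semicontinuous. Let

$$V(\tau)=\omega\{\zeta:p(\zeta)\le\tau\},\qquad L_\tau=\log^d(e+\tau).$$

**Theorem 2.1.** *Under Assumptions 1 and 2, there are $\ell_0,\Gamma_0$, depending only on $\mathcal X$ and $s$, with the following property. For fixed $\ell\ge\ell_0$ and $\Gamma\ge\Gamma_0$, and all $\tau>0$,*

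$$\frac{V(\tau/C)}{C L_\tau}\ \le\ \nu(\tau)\ \le\ C L_\tau\,V\big(C\sqrt{L_\tau}\,\tau\big),\tag{2.2}$$

*where $C$ depends only on $\mathcal X,s,\ell,\Gamma$.*

We fix such $\ell$ and $\Gamma$ from now on. The constants $c,C$, and those implicit in $\asymp$, may depend on $\mathcal X,s,\ell,\Gamma,\sigma$ and the density bounds. Except in Theorem 3.1, they never depend on $k$, $P_j$, $\epsilon_j$, $n$ or $m$. Define

$$r_n=\inf_{\tau>0}\Big\{\frac1{\tau^2}+\frac{1+V(\tau)}n\Big\}.$$

**Theorem 2.2.** *Under Assumptions 1–3,*

$$\frac{r_n}{CL_n}\ \le\ R_n+\frac1n\ \le\ CL_n\,r_n .\tag{2.3}$$

*Moreover, let $\lambda=C_1L_nr_n$ for a sufficiently large constant $C_1$, and let $\mathcal H=\operatorname{span}\{\phi_l:e_l\le1/\lambda\}$. If $m\le n\lambda$ and $\mathcal E(f_\rho)\le1$, then*

$$E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2\le CL_nr_n$$

*for every noise allowed by Assumption 3.*

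The proof also covers the separate constraints $\|f_\rho\|_{H^s}\le1$ and $\|P_j(\partial)f_\rho\|\le\epsilon_j$, with an extra factor $k+1$ in the upper bounds.

The next theorem concerns the unrestricted algorithm. Put

$$\mathcal N(\lambda)=\sum_l\frac1{1+\lambda e_l},\qquad \mathcal I(\lambda)=\int_{\mathbb C^d}\frac{d\omega}{1+\lambda p^2}.$$

The first quantity is the effective dimension of the combined penalty.

**Theorem 2.3.** *Under Assumptions 1 and 2, for $0<\lambda\le1$ and $L=L_{1/\lambda}$,*

$$(CL)^{-1}(1+\mathcal I(\lambda))\le1+\mathcal N(\lambda)\le CL^2(1+\mathcal I(\lambda)).$$

*If also Assumption 3 holds, $f_\rho\in\mathcal H=H^s$ and $m\le n\lambda$, then*

$$E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2\le C\Big(\lambda\mathcal E(f_\rho)+\frac{L^2(1+\mathcal I(\lambda))}n\Big).$$

### 2.2. Related work and discussions

Divide-and-conquer kernel ridge regression was analyzed in [19], and its multi-penalty version in [12]. Each of our penalties has the form $\|Jf\|_{H^s}^2$ with $J$ bounded, as in [12]. The Neumann expansion used there needs the second penalty to be dominated by the first. In that regime the order of the effective dimension cannot change.

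Doumèche, Bach, Biau and Boyer [9] expressed differential regularization as a kernel method and treated $d/dx$ on an interval. They studied the effective dimension of other operators numerically in [10]. The closest earlier result is due to Doumèche [8]. It gives minimax rates, without logarithmic factors, for one approximately valid constant-coefficient equation of order greater than $d/2$, on domains with a flat face. Rates under capacity or source conditions appear in [6,20]. Gaussian process priors for exact constant-coefficient systems were constructed in [13].

Theorem 2.2 allows any number of equations, any orders up to $s$, unrelated tolerances and curved boundaries. It needs no ellipticity, transversality or capacity assumption.

Spectral asymptotics on solutions of elliptic equations go back to Birman and Solomyak [4]. Counting eigenvalues by phase-space cells is the idea of Fefferman and Phong [11]. Our tools have the following sources:

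- The measures $\pi_\eta$ are those of the entropic barrier [7].
- Proposition 4.4 adapts the weighted division formulas of Berndtsson, Andersson and Passare [1–3].
- Lemma 4.5 follows the classical proof of Oka's coherence theorem [14], with attention to uniformity.
- Proposition 4.7 uses the leave-one-out argument of Mourtada and Rosasco [17].

The contributions here are the symbol (2.1), the uniform two-sided estimate (2.2), and their statistical consequences.

We do not know whether the logarithms can be removed. The constants $\ell_0,\Gamma_0$ come from a compactness argument and are not computed. The estimator uses the tolerances, and we prove its near-optimality only with the spectral restriction of Theorem 2.2.

## 3. Applications to interacting penalties

Assumptions 2 and 3 are in force. We write $A_n\approx B_n$ if $A_n/B_n$ and $B_n/A_n$ are bounded by a fixed power of $\log n$ for large $n$.

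The first application shows that a learning exponent exists for every system, however degenerate.

**Theorem 3.1.** *Let $\mathcal X$ be a product of Euclidean balls, intervals included. Fix $P_1,\dots,P_k$, and let $\epsilon_j=n^{-a_j}$ with $a_j\in\mathbb Q$. Then $R_n+1/n\approx n^{-\gamma}$ for a rational number $\gamma\in[\frac{2s}{2s+d},1]$.*

The second concerns a nearly harmonic potential that varies little in one direction.

**Theorem 3.2.** *Let $d=3$, $P_1(\partial)=\Delta$, $P_2(\partial)=\partial_3$, $\epsilon_1\le n^{-1/2}$ and $\epsilon_2=\epsilon$. Uniformly in these tolerances,*

$$R_n\approx\max\Big\{n^{-\frac{2s}{2s+1}},\ \min\big\{(\epsilon/n)^{\frac{2s}{3s+1}},\,n^{-\frac s{s+1}}\big\}\Big\}\quad\text{on }[-1,1]^3,$$

$$R_n\approx\max\Big\{n^{-\frac{2s}{2s+1}},\ \min\big\{\epsilon\,n^{-1/2},\,n^{-\frac s{s+1}}\big\}\Big\}\quad\text{on the unit ball}.$$

For $s=2$ and $\epsilon=n^{-3/10}$, the exponent is $26/35$ on the cube and $4/5$ on the ball. The same prior knowledge thus has polynomially different value on the two domains.

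The third application shows that $p$ cannot be replaced by $|\mathbf P|$, even if complex frequencies are used.

**Proposition 3.3.** *Let $\mathcal X=[-1,1]^2$, $P_1=z_1^2$, $\epsilon_1=1/n$ and $\epsilon_2=n^{-1/2}$. The choices $P_2=1$ and $P_2=1+z_1z_2$ give functions $|\mathbf P|$ that agree within a factor $2$ on all of $\mathbb C^2$. For the first choice $R_n\le C/n$. For the second, $R_n\ge c\,n^{-2s/(2s+1)}$.*

## 4. Phase-space estimates and error decomposition

We abbreviate $x=x_\eta$ and $S=S_\eta$, and write $\widehat\psi(z)=\int\psi(y)e^{z\cdot y}dy$.

### 4.1. Geometry and two Bessel inequalities

**Lemma 4.1.** *There is $c_0\in(0,1)$ such that the following hold for every $\eta$.*

*(a) $\pi_\eta(x+Sy)\det S\le Ce^{-c_0|y|}$ for all $y$, and $\pi_\eta(x+Sy)\det S\ge c_0$ for $|y|\le c_0$.*

*(b) $M(\eta)\asymp e^{2\eta\cdot x}\det S$ and $|S\eta|\le C$. For $y\in\mathcal X$, $\eta\cdot(y-x)\le C$. Also $|S|\le C$ and $|S^{-1}|\le C(1+|\eta|)$.*

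*(c) If $|S(\eta'-\eta)|\le c_0/4$, then $S_{\eta'}^2\asymp S^2$ as quadratic forms, and $M(\eta')\asymp M(\eta)e^{2(\eta'-\eta)\cdot x}$. The derivative in a direction $h$ satisfies $|S^{-1}\partial_h(S^2)S^{-1}|\le C|Sh|$.*

**Proof.** The function $q(y)=\pi_\eta(x+Sy)\det S$ is an isotropic log-concave density. By [16, Theorem 5.14], it is bounded above, and bounded below on a ball about $0$, with constants depending only on $d$. Log-concavity and $\int q=1$ then force $q\le q(0)/2$ on a sphere of fixed radius, and exponential decay outside it. This proves (a).

For $y\in\mathcal X$ we have $\pi_\eta(y)=\pi_\eta(x)e^{2\eta\cdot(y-x)}$. With (a), this gives the first three claims of (b). Boundedness of $\mathcal X$ gives $|S|\le C$. For $y\in\mathcal X$, the density at $x+(y-x)/(1+|\eta|)$ is at least $c\,\pi_\eta(x)$. Hence (a) gives $|S^{-1}(y-x)|\le C(1+|\eta|)$. Since $\mathcal X$ contains a ball, the last claim of (b) follows.

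For (c), put $v=S(\eta'-\eta)$. In the coordinate $y$, the density $\pi_{\eta'}$ is proportional to $q(y)e^{2v\cdot y}$. By (a), its normalizing constant and its covariance are bounded above and below. Finally, the derivative of the covariance is twice a third central moment, which (a) also bounds. □

Taking $u=z_l^s$ in (2.1), where $\zeta_l$ is a largest coordinate of $\zeta$, and using (b), we find for large $\Gamma_0$ that

$$p(\zeta)\ge c|\zeta|^s\quad(|\zeta|\ge1),\qquad\text{and hence}\qquad V(\tau)\le C(1+\tau)^{d/s}.\tag{4.1}$$

The next lemma is the only step in the proof of Theorem 2.1 that uses more about $\mathcal X$ than convexity.

**Lemma 4.2.** *For $\psi\in L^2(\mathcal X)$ and $R\ge1$,*

$$\int_{|\eta|\le R}|\widehat\psi(\zeta)|^2M(\eta)^{-1}d\omega\le CL_R\|\psi\|^2 .$$

*If $\psi$ vanishes within distance $\delta\le1$ of $\partial\mathcal X$, the integral over all of $\mathbb C^d$ is at most $CL_{1/\delta}\|\psi\|^2$.*

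**Proof.** By Plancherel's theorem in $\xi$, the first claim follows from

$$\sup_y\int_{|\eta|\le R}\pi_\eta(y)\,dx_\eta\le CL_R.\tag{4.2}$$

Both $\pi_\eta$ and $dx_\eta$ factor over products, so it suffices to treat one factor.

The set $K_x=\mathcal X\cap(2x-\mathcal X)$ is symmetric about $x$. Jensen's inequality gives $1\ge\pi_\eta(x)\operatorname{vol}K_x$, so $\det S\ge c\operatorname{vol}K_x$. By Lemma 4.1, $K_x$ contains $\{x+Sy:|y|\le c_0\}$. For $|\eta|\le R$, that lemma also gives $\det S\ge cR^{-d}$ and $\operatorname{dist}(x,\partial\mathcal X)\ge c/R$.

Suppose $\mathcal X$ is a polytope, and triangulate it. Let $t_0,\dots,t_d$ be the barycentric coordinates of $x$ in a simplex, with $t_0$ largest. Changing each $t_i$, $i\ge1$, by at most $t_i/d$ keeps the point in the simplex. Hence $\operatorname{vol}K_x\ge c\,t_1\cdots t_d$. Since $\pi_\eta\le C/\det S$, the integral in (4.2) is at most

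$$C\int_{[0,1]^d}\frac{dt}{\max\{t_1\cdots t_d,\,R^{-d}\}}\le CL_R .$$

Suppose $\mathcal X$ is positively curved, and put $t=\operatorname{dist}(x,\partial\mathcal X)$. Comparison with inner and outer tangent balls gives $\operatorname{vol}K_x\ge ct^{(d+1)/2}$ and $\operatorname{diam}K_x\le C\sqrt t$. Thus $|S|\le C\sqrt t$, and

$$\pi_\eta(y)\le Ct^{-(d+1)/2}e^{-c|y-x|/\sqrt t}.$$

The integral of the right side over each dyadic layer $t\asymp2^{-j}$ is bounded. Only $O(\log(e+R))$ layers occur, which proves (4.2).

For the second claim, let $\operatorname{dist}(y,\partial\mathcal X)\ge\delta$ and $|\eta|\ge\delta^{-2}$. Then

$$\pi_\eta(y)=e^{-2\delta|\eta|}\pi_\eta(y+\delta\eta/|\eta|)\le C(1+|\eta|)^de^{-2\sqrt{|\eta|}}\le C.$$

Since $\int dx_\eta=\operatorname{vol}\mathcal X$, these $\eta$ add only a constant to (4.2). □

A *packet family* is a measurable family $(\varphi_\zeta)_{\zeta\in\mathbb C^d}$ of smooth functions supported in $\{|y|\le c_0/2\}$, with each derivative bounded uniformly in $\zeta$. It defines the functionals

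$$W_\zeta h=(\det S)^{1/2}\int h(x+Sy)\,e^{-\zeta\cdot Sy}\varphi_\zeta(y)\,dy .$$

They use only the values of $h$ on $E_x=\{x+Sy:|y|\le c_0/2\}\subset\mathcal X$.

**Lemma 4.3.** *Each $W_\zeta$ has norm at most $C$ on $L^2(\mathcal X)$, and $\int|W_\zeta h|^2d\omega\le C\|h\|^2$.*

**Proof.** Since $|S\eta|\le C$, the functions $e^{-\eta\cdot Sy}\varphi_\zeta(y)$ again form a packet family. The first claim follows from the Cauchy–Schwarz inequality.

Let $F_x$ be the Fourier transform of $h(x+Sy)\mathbf 1_{|y|\le c_0/2}$. Then

$$|W_\zeta h|\le C(\det S)^{1/2}\int|F_x(\theta)|\,(1+|\theta-S\xi|)^{-d-1}d\theta .$$

Young's inequality gives $\int|W_\zeta h|^2d\xi\le C(\det S)^{-1}\int_{E_x}|h|^2$. It remains to bound $\int_{\{x:\,y\in E_x\}}(\det S)^{-1}dx$ uniformly in $y$.

Suppose $y\in E_x\cap E_{x'}$, and let $S'$ correspond to $x'$. For $|b|\le c_0/2$, both points $y\pm S'b$ lie in $\mathcal X$. At one of them $\pi_\eta$ is at least $\pi_\eta(y)\ge c_0/\det S$. Lemma 4.1(a) therefore gives $|S^{-1}S'|\le C$, and symmetrically $|S'^{-1}S|\le C$. So all $x'$ with $y\in E_{x'}$ lie in one ellipsoid of volume at most $C\det S$, and satisfy $\det S'\asymp\det S$. □

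### 4.2. A division formula

The next identity recovers $f$ from the packets of $u_\zeta(\partial)f$. A different operator may be used at every point of phase space.

**Proposition 4.4.** *Let $u_\zeta$ be polynomials of degree at most $\ell+s$ that depend smoothly on $\zeta\in\mathbb C^d\cong\mathbb R^{2d}$. Assume*

$$u_\zeta(\zeta)=1,\qquad\|u_\zeta\|_\zeta\le C,\qquad\|\partial_hu_\zeta\|_\zeta\le C|Sh|\quad(h\in\mathbb C^d),\tag{4.3}$$

*where $\partial_h$ acts on the parameter $\zeta$. Then there is a packet family, whose bounds depend on $(u_\zeta)$ only through the constant in (4.3), such that*

$$\int f\psi=(2\pi)^{-d}\int\widehat\psi(\zeta)\,e^{-\zeta\cdot x}(\det S)^{-1/2}\,W_\zeta\big(u_\zeta(\partial)f\big)\,d\omega\tag{4.4}$$

*for all $f\in C_c^\infty(\mathbb R^d)$ and $\psi\in C_c^\infty(\Omega)$.*

**Proof.** *Step 1: the kernel.* Use $(x,\xi)\in\Omega\times\mathbb R^d$ as coordinates, and put

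$$Z_l=\partial_{x_l}+i\sum_j\frac{\partial\eta_j}{\partial x_l}\partial_{\xi_j}=\sum_j(S^{-2})_{lj}\,\partial_{\bar\zeta_j}.$$

These vector fields commute and are divergence free for $dx\,d\xi$. They satisfy $Z_l\zeta_j=0$ and $Z_lx_j=\delta_{lj}$.

Let $c_1=c_0/(2d+2)$. Choose a smooth radial function $\beta$, supported in $\{|y|\le c_1\}$, with $\int\beta=1$. For $z\in\mathbb C^d$, write $w=z-\zeta$ and define

$$U(\zeta,w)=\widehat\beta(Sw)\,u_\zeta(\zeta+w),\qquad Q(\zeta,w)=\int_0^1(\nabla_wU)(\zeta,\theta w)\,d\theta .$$

Then $U=1+w\cdot Q$. Let $A=(Z_lQ_j)_{l,j}$. Because $Q$ is holomorphic in $w$, it does not matter whether $z$ or $w$ is held fixed in this derivative. Write $\det(I+tA)=\sum_{j=0}^dt^j\sigma_j(A)$, and set

$$K(\zeta,z)=\sum_{j=0}^d\frac{(d+1)!}{(d+1-j)!}\,U^{d+1-j}\sigma_j(A).$$

*Step 2: bounds.* Put $v=Sw$. Call a family of entire functions of $v$ *tame* if it is bounded by $C(1+|v|)^Ce^{c_1|\operatorname{Re}v|}$ uniformly in $\zeta$. Tameness is preserved by differentiating in $v$ and by averaging over the dilations $v\mapsto\theta v$, $0\le\theta\le1$.

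The family $U$ is tame. Since $\beta$ is radial, at fixed $w$ we have

$$\partial_h\big[\widehat\beta(Sw)\big]=\tfrac12\nabla\widehat\beta(v)\cdot\big(S^{-1}\partial_h(S^2)S^{-1}v\big).$$

By Lemma 4.1(c) and (4.3), the entries of $S^{-1}\partial_{\bar\zeta}U$ are tame. Since $S^{-1}\nabla_w=\nabla_v$, so are the entries of $SAS^{-1}=S^{-1}(\partial_{\bar\zeta}Q)S^{-1}$.

Now $\sigma_j(A)=\sigma_j(SAS^{-1})$, and every term of $K$ contains the factor $U$. Thus $K=u_\zeta(z)F_\zeta(v)$, where $F_\zeta$ is $\widehat\beta(v)$ times a finite sum of products of $d$ tame functions. For every $B$,

$$|F_\zeta(v)|\le C_B(1+|v|)^{-B}e^{(c_0/2)|\operatorname{Re}v|}.$$

By the Paley–Wiener theorem, $F_\zeta=\widehat\varphi_\zeta$ for a packet family.

*Step 3: reproduction.* Fix $z$. Integration by parts and Lemma 4.1(b) show that $\widehat\psi(\zeta)e^{-\zeta\cdot x}$ decays faster than every power of $|\zeta|$. Fourier inversion in $\xi$, for each $x$, gives

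$$\widehat\psi(z)=(2\pi)^{-d}\int\widehat\psi(\zeta)e^{w\cdot x}\,d\omega .\tag{4.5}$$

Let $C_{lj}(t)$ be the cofactors of $I+tA=(Z_l(x_j+tQ_j))_{l,j}$. Since the $Z_l$ commute, Piola's identity $\sum_lZ_lC_{lj}=0$ holds. Together with $\sum_l(I+tA)_{li}C_{lj}=\delta_{ij}\det(I+tA)$, it yields

$$\sum_l(w_l+Z_l)\Big(e^{tw\cdot Q}\sum_jC_{lj}Q_j\Big)=\partial_t\Big(e^{tw\cdot Q}\det(I+tA)\Big).$$

Apply the polynomial differential operator $((1+\partial_t)^{d+1}-1)/\partial_t$ at $t=0$. The result is

$$\sum_l(w_l+Z_l)g_l=K-1,$$

where each $g_l$ is a polynomial in $w$, $Q$ and the entries of $A$.

For fixed $z$, $\operatorname{Re}v$ is bounded, so $g_l$ and $K$ grow at most polynomially in $\zeta$. So do the coefficients of $Z_l$. Moreover,

$$\widehat\psi(\zeta)e^{w\cdot x}(K-1)=\sum_lZ_l\big(\widehat\psi(\zeta)e^{w\cdot x}g_l\big).$$

Multiply by a cutoff $\chi(\zeta/R)$, integrate by parts, and let $R\to\infty$. The integral of this expression is therefore zero. We may thus insert $K$ into (4.5):

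$$\widehat\psi(z)=(2\pi)^{-d}\int\widehat\psi(\zeta)\,e^{(z-\zeta)\cdot x}\,u_\zeta(z)\,\widehat\varphi_\zeta(S(z-\zeta))\,d\omega .$$

This is (4.4) for $f(y)=e^{z\cdot y}$. The kernel $K$ is uniformly bounded for $z\in i\mathbb R^d$. Fourier inversion of $f$ and Fubini's theorem complete the proof. □

### 4.3. Differential consequences of bounded order

The coefficients of $\mathbf P$ can be arbitrarily large. The next two lemmas show that one degree $\ell$ nevertheless suffices in (2.1).

**Lemma 4.5.** *Let $G_n$ be polynomial matrices on $\mathbb C^d$ of fixed size and bounded degree. Let $h_n$ be holomorphic vectors, uniformly bounded on a fixed ball about $0$, with $G_nh_n=0$. Along a subsequence, there are polynomial vectors $g_n$ with bounded degrees and bounded coefficients such that $G_ng_n=0$ and $g_n(0)=h_n(0)$.*

**Proof.** We use induction on $d$ and pass to subsequences freely. The case $d=0$ is trivial.

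We may assume that $G_n$ has a fixed rank $r$ over the field of rational functions. If $r=0$, take $g_n=h_n(0)$. If $r$ equals the number of columns, then $h_n=0$.

Otherwise keep $r$ independent rows, which does not change the solutions. Among their maximal minors, choose one, $\Delta_n$, with the largest coefficient norm. We may assume that it uses the first $r$ columns. Write $h=(h',h'')$ accordingly. By Cramer's rule, the system is equivalent to

$$\Delta_nh'=B_nh'',\tag{4.6}$$

where the entries of $B_n$ are maximal minors up to sign. After rescaling, $\Delta_n$ has norm one and $B_n$ is bounded. We may assume $\Delta_n\to\Delta\ne0$.

Choose linear coordinates $z=(z',z_d)$ with $\Delta(0,z_d)\not\equiv0$. There are small $r_1,r_2>0$ such that $|\Delta_n|\ge c$ on $\{|z'|\le r_2,\ |z_d|=r_1\}$ for large $n$. Weierstrass preparation gives $\Delta_n=b_nT_n$. Here $T_n$ is monic in $z_d$, and its roots are those of $\Delta_n$ in $|z_d|<r_1$.

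Both factors are polynomials in $z_d$ whose coefficients are holomorphic in $z'$ and uniformly bounded. For $T_n$ this follows from the location of its roots, and for $b_n$ from polynomial division. The maximum principle, applied to $1/b_n=T_n/\Delta_n$, shows that $|b_n|\ge c$ on the whole polydisc. Also $|T_n|\ge c$ when $|z_d|=r_1$.

Weierstrass division now gives $h_n''=\Delta_nq_n+\varrho_n''$, where $\varrho_n''$ is a polynomial in $z_d$ of degree less than $\deg T_n$. The Cauchy formula for this division bounds $q_n$ and $\varrho_n''$ uniformly on a smaller polydisc. Put $\varrho_n'=h_n'-B_nq_n$. Then $\varrho_n=(\varrho_n',\varrho_n'')$ solves (4.6), so

$$T_n\,(b_n\varrho_n')=B_n\varrho_n''.$$

The right side is a polynomial in $z_d$ of bounded degree. By uniqueness of Weierstrass division, so is $b_n\varrho_n'$.

Thus $b_n\varrho_n$ solves (4.6) and is a polynomial in $z_d$ of bounded degree. Its coefficients are uniformly bounded holomorphic functions of $z'$. They solve the system obtained by comparing powers of $z_d$ in (4.6), which has bounded size and degree in $d-1$ variables. The induction hypothesis gives polynomial solutions $\tilde g_n$ of (4.6), with bounded degrees and coefficients, such that $\tilde g_n(0)=b_n(0)\varrho_n(0)$. Take

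$$g_n=\big(B_nq_n(0),\,\Delta_nq_n(0)\big)+\tilde g_n/b_n(0).\qquad\square$$

From now on we may assume that $\mathbf P$ has $\binom{d+s}{d}$ entries. Indeed, write $\mathbf P=G\mathbf m$, where $\mathbf m$ is the vector of monomials and $G$ is a real matrix. By polar decomposition, replacing $G$ with $(G^TG)^{1/2}$ changes neither $\mathcal E$ nor $p$.

For $\zeta\in\mathbb C^d$, let $B_\zeta=\{z:|S(z-\zeta)|\le c_0/4\}$.

**Lemma 4.6.** *If $\ell_0,\Gamma_0$ are large enough, $t>0$ and $p(\zeta)\le t$, then there is a smooth function $f_\zeta$ such that $\|f_\zeta\|\asymp1$, $\mathcal E(f_\zeta)\le Ct^2$, and*

$$\Big|\int f_\zeta\psi\Big|^2\le C\int_{B_\zeta}|\widehat\psi(z)|^2M(\operatorname{Re}z)^{-1}d\omega(z)\qquad(\psi\in L^2(\mathcal X)).\tag{4.7}$$

**Proof.** Let $B=\{v\in\mathbb C^d:|v|\le c_0/8\}$. We claim that there are $\ell_0,\Gamma_1$ with the following property. Suppose $\mathbf Q$ is a vector of $\binom{d+s}d$ polynomials of degree at most $s$, and some polynomial vector $A$, of any degree, satisfies

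$$\sup_B\big(|1-A\cdot\mathbf Q|^2+|A|^2\big)\le\tfrac14.\tag{4.8}$$

Then some $a$ of degree at most $\ell_0$ satisfies $(a\cdot\mathbf Q)(0)=1$, with $|a|\le\Gamma_1$ and $|a\cdot\mathbf Q|\le\Gamma_1$ on the unit ball.

If the claim failed, there would be counterexamples $(\mathbf Q_n,A_n)$ with $\ell_0=\Gamma_1=n$. Apply Lemma 4.5 to $G_n=(-1,\mathbf Q_n^T)$ and $h_n=(A_n\cdot\mathbf Q_n,A_n)$. The first coordinate of $h_n(0)$ has modulus at least $1/2$. Dividing $g_n$ by it gives a contradiction.

Take $\Gamma_0\ge\Gamma_1$. Put $\kappa=2\Gamma_1t$ and $\mathbf Q(v)=\kappa^{-1}\mathbf P(\zeta+S^{-1}v)$. If (4.8) had a solution, the claim would give $p(\zeta)\ge\kappa/\Gamma_1=2t$. Hence $(1,0)$ has distance at least $1/2$ from the subspace $\{(A\cdot\mathbf Q,A)\}$, in the supremum norm on $B$.

The Hahn–Banach and Riesz theorems give a complex measure $\mu_0$ and a vector measure $\mu$ on $B$, each of total variation at most $2$, such that

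$$\mu_0(B)=1,\qquad\int F\,\mathbf Q\,d\mu_0=\int F\,d\mu$$

for every polynomial $F$, and hence for every entire $F$. Define

$$g(y)=\int e^{v\cdot y}d\mu_0(v),\qquad f_\zeta(y)=M(\eta)^{-1/2}e^{\zeta\cdot y}\,g\big(S^{-1}(y-x)\big).$$

Differentiating under the integral gives, on $\mathcal X$,

$$|f_\zeta(y)|^2+\kappa^{-2}|\mathbf P(\partial)f_\zeta(y)|^2\le C\pi_\eta(y)\,e^{(c_0/4)|S^{-1}(y-x)|}.$$

By Lemma 4.1(a), $\|f_\zeta\|\le C$ and $\mathcal E(f_\zeta)\le C\kappa^2$. Since $g(0)=1$ and $\nabla g$ is uniformly bounded near $0$, the same lemma gives $\|f_\zeta\|\ge c$.

Finally,

$$\int f_\zeta\psi=M(\eta)^{-1/2}\int\widehat\psi(\zeta+S^{-1}v)\,e^{-v\cdot S^{-1}x}\,d\mu_0(v).$$

The integrand is holomorphic in $v$. Its squared supremum on $B$ is therefore at most $C$ times the integral of its squared modulus over $2B$. With $z=\zeta+S^{-1}v$, Lemma 4.1(c) gives $M(\operatorname{Re}z)\asymp M(\eta)|e^{v\cdot S^{-1}x}|^2$ and $d\omega(z)\asymp dv$ there. This proves (4.7). □

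### 4.4. Error decomposition

**Proposition 4.7.** *Under Assumptions 1–3, if $m\le n\lambda$, then for every $g\in\mathcal H$,*

$$E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2\le C\Big(\lambda\mathcal E(g)+\|f_\rho-g\|^2+\frac{\min\{\dim\mathcal H,\ \mathcal N(\lambda)\}}n\Big).$$

**Proof.** Give $\mathcal H$ the squared norm $\lambda\mathcal E$. Consider one block, of size $b=n/m\ge1/\lambda$, and an independent input $X_0$. Let $K_i\in\mathcal H$ represent evaluation at $X_i$. Sobolev embedding gives $\langle K_i,K_i\rangle\le C/\lambda$.

Put $G=bI+\sum_{i=1}^bK_i\otimes K_i$, $h=f_\rho-g$ and $\varepsilon_i=Y_i-f_\rho(X_i)$. The local estimator minus $g$ equals

$$-bG^{-1}g+G^{-1}\sum_{i=1}^bh(X_i)K_i+G^{-1}\sum_{i=1}^b\varepsilon_iK_i=:I_1+I_2+I_3 .$$

Let $T=\sum_{i=0}^bK_i\otimes K_i$ and $G_+=T+bI$. The Sherman–Morrison formula gives $G^{-1}K_0=\theta\,G_+^{-1}K_0$, where $1\le\theta\le1+C/(b\lambda)\le C$. The matrix $H=(\langle G_+^{-1}K_i,K_j\rangle)_{i,j=0}^b$ satisfies $0\preceq H\preceq I$.

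Evaluate each term at $X_0$ and use exchangeability of $X_0,\dots,X_b$. With $\mathbf h=(h(X_i))_{i=0}^b$, we obtain

$$E\|I_1\|_\rho^2\le\frac{Cb^2}{b+1}E\langle G_+^{-1}TG_+^{-1}g,g\rangle\le C\lambda\mathcal E(g),$$

$$E\|I_2\|_\rho^2\le CE\big((H\mathbf h)_0-H_{00}h(X_0)\big)^2\le C\|h\|_\rho^2,$$

$$E\|I_3\|_\rho^2\le CE\sum_iH_{0i}^2\le CE H_{00}=\frac C{b+1}E\operatorname{Tr}\big[T(T+bI)^{-1}\big].$$

The trace is at most $\dim\mathcal H$. It is also concave in $T$. By the min–max principle, the $l$-th eigenvalue of $ET$ is at most $C(b+1)/(\lambda e_l)$. Hence the expected trace is at most $C\mathcal N(\lambda)$.

The terms $I_3$ of different blocks are independent and centered, so averaging divides their second moment by $m$. Convexity bounds the averages of $I_1$ and $I_2$. □

## 5. Proof of main results

### 5.1. Proof of the eigenvalue estimate

**Proof of Theorem 2.1.** *Upper bound.* Fix $\kappa>0$. By Lemma 4.1(c), the metric $h\mapsto|S_\eta h|$ on $\mathbb C^d$ is slowly varying. For every sufficiently small fixed radius, [15, Theorem 1.4.10] gives a smooth nonnegative partition of unity $(\chi_i)$ supported in metric balls of that radius. It has bounded overlap and satisfies $|\partial_h\chi_i|\le C|Sh|$.

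Call $i$ *good* if $\operatorname{supp}\chi_i$ contains a point $\zeta_i$ with $p(\zeta_i)>\kappa$. For good $i$, (2.1) provides $u_i=a_i\cdot\mathbf P$ with

$$u_i(\zeta_i)=1,\qquad\|u_i\|_{\zeta_i}\le\Gamma,\qquad\|a_i\|_{\zeta_i}\le1/\kappa .$$

Choose the radius small in terms of $\Gamma$. Then $|u_i|\ge1/2$ on $\operatorname{supp}\chi_i$. For $\zeta$ in that support, the norms $\|\cdot\|_\zeta$ and $\|\cdot\|_{\zeta_i}$ are uniformly equivalent on polynomials of degree at most $\ell+s$. Define

$$a_\zeta=\sum_{i\ \rm good}\frac{\chi_i(\zeta)}{u_i(\zeta)}\,a_i,\qquad r(\zeta)=\sum_{i\ \rm not\ good}\chi_i(\zeta),\qquad u_\zeta=a_\zeta\cdot\mathbf P+r(\zeta).$$

This family satisfies (4.3). In addition, $\|a_\zeta\|_\zeta\le C/\kappa$ and $0\le r\le\mathbf 1_{\{p\le\kappa\}}$.

Let $(\varphi_\zeta)$ and $W_\zeta$ be given by Proposition 4.4. For each coordinate $j$, the functions $\kappa\,a_{\zeta,j}(\zeta+S^{-1}v)\,\widehat\varphi_\zeta(v)$ are the transforms of another packet family. Denote its functionals by $W^{(j)}_\zeta$. Integration by parts gives

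$$W_\zeta(u_\zeta(\partial)f)=\kappa^{-1}\sum_jW_\zeta^{(j)}\big(\mathbf P_j(\partial)f\big)+r(\zeta)\,W_\zeta f .$$

Let $\Omega_\delta$ be the set of points of $\Omega$ at distance more than $\delta$ from the boundary. Apply the Cauchy–Schwarz inequality in (4.4), using $|e^{-\zeta\cdot x}|^2/\det S\asymp M(\eta)^{-1}$. Then apply Lemmas 4.2 and 4.3, and take the supremum over $\psi\in C_c^\infty(\Omega_\delta)$ with $\|\psi\|=1$. This yields

$$\int_{\Omega_\delta}|f|^2\le CL_{1/\delta}\Big(\kappa^{-2}\mathcal E(f)+\int_{\{p\le\kappa\}}|W_\zeta f|^2d\omega\Big).$$

By density, this holds for all $f\in H^s$. Sobolev embedding also gives $\int_{\mathcal X\setminus\Omega_\delta}|f|^2\le C\delta\,\mathcal E(f)$.

Take $\delta=c/(1+\tau^2)$ with $c$ small, and $\kappa=C'\sqrt{L_\tau}\,\tau$ with $C'$ large. For each $l$ with $e_l\le\tau^2$, the two energy terms can be absorbed, and we get

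$$1\le CL_\tau\int_{\{p\le\kappa\}}|W_\zeta\phi_l|^2d\omega .$$

Sum over these $l$. Bessel's inequality and Lemma 4.3 give $\sum_l|W_\zeta\phi_l|^2\le C$. Hence $\nu(\tau)\le CL_\tau V(\kappa)$.

*Lower bound.* Let $t=c'\tau$ with $c'$ small. By (4.1) and Lemma 4.1(b), all balls $B_\zeta$ with $p(\zeta)\le t$ lie in $\{|z|\le C(1+\tau)\}$. Each has $\omega$-measure comparable to $1$. Choose a maximal disjoint family $B_{\zeta_1},\dots,B_{\zeta_J}$ of them.

If $p(\zeta)\le t$, then $B_\zeta$ meets some $B_{\zeta_i}$. By Lemma 4.1(c), $|S_{\eta_i}(\zeta-\zeta_i)|\le C$, and the density of $\omega$ at $\zeta$ is comparable to its density at $\zeta_i$. Therefore $V(t)\le CJ$.

Let $f_i=f_{\zeta_i}$ be given by Lemma 4.6, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\phi_l:e_l\le\tau^2\}$. Then

$$\|f_i-\Pi f_i\|^2\le\tau^{-2}\mathcal E(f_i)\le Cc'^2,$$

so $\|\Pi f_i\|\ge c$ when $c'$ is small. By (4.7), disjointness and Lemma 4.2,

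$$cJ\le\sum_{e_l\le\tau^2}\ \sum_{i=1}^J\Big|\int f_i\phi_l\Big|^2\le CL_\tau\,\nu(\tau).$$

This proves the lower bound in (2.2). □

### 5.2. Proof of the learning rates

**Proof of Theorem 2.2.** Choose $\tau_*$ at which the expression defining $r_n$ is at most $2r_n$. Then $\tau_*\ge(2r_n)^{-1/2}$ and $V(\tau_*)\le2nr_n$.

Since $r_n\ge1/n$, we have $\lambda^{-1/2}\le\sqrt n$. For large $C_1$, we also have $C\sqrt{L_n}\,\lambda^{-1/2}\le\tau_*$. Theorem 2.1 gives

$$\dim\mathcal H=\nu(\lambda^{-1/2})\le CL_n\,nr_n .$$

The orthogonal projection $g$ of $f_\rho$ onto $\mathcal H$ satisfies $\mathcal E(g)\le\mathcal E(f_\rho)$ and $\|f_\rho-g\|^2\le\lambda\mathcal E(f_\rho)$. Proposition 4.7 proves both upper bounds.

For the lower bound, we first show that, for every $\tau>0$,

$$R_n\ge c\min\{\tau^{-2},\ \nu(\tau)/n\}.\tag{5.1}$$

Suppose $\nu=\nu(\tau)\ge1$. Consider the targets $h\sum_{l\le\nu}\theta_l\phi_l$, where $\theta\in\{-1,1\}^\nu$ and $h^2=\min\{1/(\nu\tau^2),\,c/n\}$. All have energy at most $1$. If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the sample laws is at most $Cnh^2\le1/2$. Assouad's lemma [18, Theorem 2.12] and the lower bound on the density give $R_n\ge c\nu h^2$. This is (5.1).

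Now take $\tau=(2/r_n)^{1/2}\le\sqrt{2n}$. The definition of $r_n$ implies $1+V(\tau)\ge nr_n/2$. Theorem 2.1 gives $\nu(C\tau)\ge V(\tau)/(CL_n)$. Applying (5.1) at $C\tau$ proves the lower bound in (2.3). □

**Proof of Theorem 2.3.** With $d\mu(\tau)=2\lambda\tau(1+\lambda\tau^2)^{-2}d\tau$, we have

$$\mathcal N(\lambda)=\int_0^\infty\nu(\tau)\,d\mu(\tau),\qquad\mathcal I(\lambda/b^2)=\int_0^\infty V(b\tau)\,d\mu(\tau)\quad(b>0).$$

Both $\nu(\tau)$ and $V(\tau)$ are at most $C(1+\tau)^{d/s}$, by the usual Sobolev eigenvalue bound and (4.1). So the range $\tau>\lambda^{-s/(2s-d)}$ contributes at most $C$ to each of $\mathcal N(\lambda)$ and $\mathcal I(\lambda)$.

On the remaining range, $L_\tau\le CL$. Integrate (2.2) there, and use $\mathcal I(\lambda'/b^2)\le b^2\mathcal I(\lambda')$ for $b\ge1$ and $\lambda'>0$. This proves the first assertion. The second follows from Proposition 4.7 with $g=f_\rho$. □

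### 5.3. Proof of the applications

Consider a ball in dimension $d'$, which we may take to be the unit ball. Under $\pi_\eta$, the variable $t=1-y\cdot\eta/|\eta|$ has density proportional to $e^{-2|\eta|t}(t(2-t))^{(d'-1)/2}$. Given $t$, the other coordinates are uniform in a ball of radius $\sqrt{t(2-t)}$. Hence the eigenvalues of $S_\eta$ are comparable to

$$(1+|\eta|)^{-1}\ \text{ along }\eta,\qquad(1+|\eta|)^{-1/2}\ \text{ across }\eta .\tag{5.2}$$

For products, $S_\eta$ is block diagonal.

**Proof of Theorem 3.1.** Replace $S_\eta$ by the semialgebraic matrix with exactly the eigenvalues (5.2) in each block. This changes $\omega$, and the norms $\|\cdot\|_\zeta$ on polynomials of bounded degree, by bounded factors.

If $\Gamma$ is large, the new symbol lies between constant multiples of two original symbols, both with parameters at least $\Gamma_0$. So Theorems 2.1 and 2.2 hold for the new volume function, which we denote by $V(n,\tau)$. Restricting the infimum in $r_n$ to $\tau\le\sqrt n$ changes it by at most a factor $2$.

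Treat $n\ge2$ as a real variable. We use the Tarski–Seidenberg theorem and cell decomposition [5]. By (2.1) and (4.1), for $\tau\le\sqrt n$ the number $V(n,\tau)$ is the integral over $[-Cn,Cn]^{2d}$ of a bounded nonnegative function that is semialgebraic in $(n,\tau,\zeta)$.

Let $g\ge0$ be semialgebraic in some parameters and in one variable $y\in[-Cn,Cn]$, with $g\le n^C$. Then

$$g^*=\sup_{t>0}\ t\cdot\operatorname{length}\{y:g>t\}$$

is semialgebraic in the parameters, because each level set is a bounded number of intervals with semialgebraic endpoints. The layer-cake formula gives, for any fixed $B$,

$$g^*\le\int g\,dy\le C_B(\log n)\,g^*+n^{-B}.$$

Applying this $2d$ times, with $B$ large, produces a semialgebraic function $v(n,\tau)$ with

$$v\le V\le C(\log n)^{2d}(1+v).$$

Hence $r_n\approx\inf_{0<\tau\le\sqrt n}\{\tau^{-2}+(1+v(n,\tau))/n\}$. The right side is a positive semialgebraic function of $n$, so it is asymptotic to $cn^{-\gamma}$ with $\gamma$ rational. By (4.1), $1/n\le r_n\le Cn^{-2s/(2s+d)}$, which gives the range of $\gamma$. Theorem 2.2 finishes the proof. □

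**Proof of Theorem 3.2.** Take $\Gamma$ large. For $1\le\tau\le\sqrt n$, put $N=\tau^{1/s}$ and $w=\min\{\epsilon\tau,N\}$. Suppose $p(\zeta)\le\tau$. By (4.1), $|\zeta|\le CN$.

If $|\xi|\ge C(1+|\eta|)$ with $C$ large, then $u=(z\cdot z)/\epsilon_1$ is allowed in (2.1), and $|u(\zeta)|>\sqrt n$. Therefore $|\xi|\le C(1+|\eta|)$.

Let $\mathbf e_3$ be the third coordinate vector. Testing $u=z_3/\epsilon$ shows that either $|\zeta_3|\le\epsilon\tau$ or $(\Gamma-1)|\zeta_3|<|S^{-1}\mathbf e_3|$.

*The cube.* By (5.2), $|S^{-1}\mathbf e_3|\le C(1+|\eta_3|)$. Since $\Gamma$ is large, $|\zeta_3|\le C(1+w)$. Thus

$$V(\tau)\le C(1+w)\int_{|\eta|\le CN}\frac{(1+|\eta|)^2\,d\eta}{\prod_l(1+|\eta_l|)^2}\le CN(1+w).$$

Conversely, consider the harmonic functions $e^{|\theta|y_1+i\theta_2y_2+i\theta_3y_3}$, where $\theta=(\theta_2,\theta_3)\in\pi\mathbb Z^2$, $|\theta_2|\le N$ and $|\theta_3|\le w$. They are orthogonal for both $\|\cdot\|^2$ and $\mathcal E$, and each has Rayleigh quotient at most $C\tau^2$. Hence $\nu(C\tau)\ge cN(1+w)$.

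*The ball.* Here $|S^{-1}\mathbf e_3|\le C(|\eta_3|+\sqrt{1+|\eta|})$, so $|\zeta_3|\le C(w+\sqrt{1+|\eta|})$. On the shell $1+|\eta|\asymp R$, the density of $\omega$ is comparable to $R^{-4}$, and $|\zeta_1|,|\zeta_2|\le CR$. The shell contributes at most $C(w^2+R)$. Summing over dyadic $R\le CN$ gives

$$V(\tau)\le C\big(N+w^2\log(e+N)\big).$$

Conversely, a homogeneous harmonic polynomial $f$ of degree $l$ satisfies $\|\nabla f\|^2=l(2l+3)\|f\|^2$. Its derivatives are again homogeneous and harmonic, and different degrees are orthogonal. So $\mathcal E\le C\tau^2\|\cdot\|^2$ on the harmonic polynomials of degree at most $w$, and also on the span of $(y_1+iy_2)^l$, $l\le N$. Hence $\nu(C\tau)\ge c(N+w^2)$.

Finally, choose $\tau$ so that $\tau^2\max\{N,Nw\}=n$ on the cube, and $\tau^2\max\{N,w^2\}=n$ on the ball. In each case $1\le\tau\le\sqrt n$, and $\tau^{-2}$ is the stated rate. Theorem 2.2 gives the upper bound, and (5.1) gives the lower bound. □

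**Proof of Proposition 3.3.** The two vectors $\mathbf P$ differ in one entry, by $\sqrt n\,z_1z_2$. Both contain the entries $nz_1^2$ and $z_2^2$. For either vector,

$$\sqrt n\,|z_1z_2|\le\tfrac12\big(n|z_1|^2+|z_2|^2\big)\le2^{-1/2}\big(n^2|z_1|^4+|z_2|^4\big)^{1/2}.$$

Let $A$ be the sum of the squared moduli of the common entries, and let $b,b'$ be the two differing entries. Then $|b'|^2\le2|b|^2+A$, and symmetrically. So the two values of $|\mathbf P|^2$ agree within a factor $2$.

If $P_2=1$, then $\mathcal E(f_\rho)\le1$ forces $\|f_\rho\|^2\le1/n$. The zero estimator has risk at most $C/n$.

If $P_2=1+z_1z_2$, take $f_\theta(y)=(y_1-i\theta)e^{i\theta y_2}$ with $\theta\in\pi\mathbb N$. These functions are orthogonal for both forms, and

$$\partial_1^2f_\theta=0,\qquad P_2(\partial)f_\theta=y_1e^{i\theta y_2},\qquad\|f_\theta\|^2\asymp\theta^2 .$$

Their Rayleigh quotients are at most $C(\theta^{2s}+n\theta^{-2})$. Put $N=n^{1/(2s+1)}$ and use $\theta\asymp N$. This gives $\nu(CN^s)\ge cN$, and (5.1) yields $R_n\ge cn^{-2s/(2s+1)}$. □
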